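# SIGNED CELLS: A SCALAR PROOF OF THE DIFUMVC CONCENTRATION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of DiFuMVC controls two errors in a fused point–distribution graph: one from estimating kernel mean embeddings (KMEs), and one from drawing finitely many reference partitions. Its proof combines Hoeffding's inequality, a second-moment calculation, and McDiarmid's martingale inequality. We show that the usual proof of Hoeffding's inequality, with one added convexity step, suffices. An isolation feature activates at most one cell per partition, so giving each cell a sign turns the feature into a number in $[-1,1]$. The squared KME error is exactly the average of the squared errors of these numbers. This proves the theorem under its original hypotheses and with its original constants, without quoting any concentration result. The same convexity step bounds the graph error directly, which removes the number of edges from the logarithm.

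## 1 INTRODUCTION

DiFuMVC (Anonymous, 2027) clusters multi-view data in three stages. It summarizes components by KMEs, joins objects to these summaries in a bipartite graph, and extracts a spectral subspace. Its main guarantee is the joint random-reference and KME concentration theorem (their Theorem 4), restated below as Theorem 1.

The reference error in that theorem is an average of bounded numbers, so Hoeffding's inequality handles it. The sampling error is harder, because its bound must hold for all queries without depending on how many there are. This calls for control of the norm of a random vector, and it is where the existing proof uses martingale concentration. We ask: *can the scalar argument already needed for the references also control the KMEs?*

It can. **(I) Signed cells** express the KME error as a root mean square of scalar errors, and convexity gives a root mean square the same Hoeffding bound as a single term. **(II) Edge errors** are then controlled by two uses of one lemma, which proves the theorem. **(III) Spectral stability** follows deterministically.

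This paper contributes:

- A self-contained proof of the joint theorem that uses no martingale and no estimate of the expected KME error (Sections 3.2 and 3.3).
- A smaller graph bound, whose proof needs neither KME concentration nor a union bound.
- Derivations of the companion KME, fixed-reference, and spectral guarantees of DiFuMVC, with equal or smaller constants.

## 2 RELATED WORK

We group earlier arguments by how they control a norm.

**Bounded differences.** The standard KME bound $(1+\sqrt{2\log(1/\delta)})/\sqrt m$ appears in Tolstikhin et al. (2017, Proposition A.1), who sharpen earlier bounds such as that of Smola et al. (2007). The simplest earlier proof we know bounds the expected norm by a second moment, checks the effect of replacing one observation, and applies McDiarmid (1989). DiFuMVC follows this route. So do recent treatments of mean embeddings (Wang et al., 2026, Appendix A.4) and histograms (Zhang, 2026, Lemma S7.3). Other proofs invoke vector-valued inequalities (Pinelis, 1994; Wolfer & Alquier, 2022), which contain the concentration step.

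**Averaging over directions.** Hsu et al. (2012) and Liu et al. (2025) average exponential moments over Gaussian and spherical directions, respectively. Under their isotropic sub-Gaussian hypothesis, the resulting bound on the Euclidean norm grows with the dimension. We use sign vectors, through the identity behind the second-moment sketch of Alon et al. (1999). Convexity bounds for sums of dependent sub-Gaussian squares are also known. Zajkowski (2018, Proposition 2.4) gives an Orlicz-norm version, and we regard Lemma 1(ii) as folklore. Our contribution is to observe that, for isolation features, these two elementary facts replace the bounded-difference argument and still deliver the required constants. Table 1 compares the two proofs.

Table 1: Probabilistic steps in the joint theorem. Both proofs rest on Hoeffding's lemma.

| Quantity | DiFuMVC | This paper |
|---|---|---|
| Reference error | Hoeffding's inequality | Lemma 1, one term |
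| Expected KME error | Second moment and Jensen | Not needed |
| KME tail | Replacement bound and McDiarmid's inequality | Lemma 1, averaged over signs |
| Graph bound alone | All of the above and two union bounds | Lemma 1, averaged over edges |

**Deterministic propagation.** We keep DiFuMVC's split into sampling and reference errors, and we reprove its block-normalization inequality. The spectral step uses a familiar degree-rescaling argument (see Oliveira, 2009) and the variational approach of Vu & Lei (2013) to the Davis–Kahan theorem.

## 3 CONCENTRATION BY SIGNED CELLS

### 3.1 Problem Setting and Main Theorem

As in DiFuMVC, we condition on the reference pool, the queries, the component rule, and the sample sizes. There are $n$ objects and $V$ views, giving $nV$ queries $\xi_u$ indexed by object–view pairs $u=(i,p)$. View $q$ has $k_q\le k$ target distributions $P_{qc}$, and $A=\sum_qk_q$. Every point carries its view label.

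A partition $\Omega$ maps a point $\zeta$ to a vector $\phi_\Omega(\zeta)\in\{0,1\}^\psi$ with **at most one nonzero entry**. The reference bank consists of i.i.d. partitions $\Omega_1,\dots,\Omega_R$, drawn independently of the targets. It defines

$$\Psi(\zeta)=R^{-1/2}\big[\phi_{\Omega_1}(\zeta);\dots;\phi_{\Omega_R}(\zeta)\big],\qquad\|\Psi(\zeta)\|_2\le1.$$

Let $\mu_{qc}=\mathbb E_{Y\sim P_{qc}}\Psi(Y)$. Let $\widehat\mu_{qc}$ be the mean of $\Psi$ over $m_{qc}\ge1$ i.i.d. draws from $P_{qc}$, independent of the bank. Samples for different targets may depend on one another. The limiting, finite-bank, and empirical edge affinities are

$$a_{u,qc}=\mathbb E_{\Omega,\,Y\sim P_{qc}}\langle\phi_\Omega(\xi_u),\phi_\Omega(Y)\rangle,\qquad\bar a_{u,qc}=\langle\Psi(\xi_u),\mu_{qc}\rangle,\qquad\widehat a_{u,qc}=\langle\Psi(\xi_u),\widehat\mu_{qc}\rangle.$$

Fix $\epsilon>0$ and weights $\alpha_q\ge0$, and set

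$$\boldsymbol s_{uq}=(a_{u,qc})_{c\le k_q},\qquad g_q(\boldsymbol s)=\frac{\alpha_q\boldsymbol s}{\|\boldsymbol s\|_2+\epsilon},\qquad\ell_q=\frac{2\alpha_q}{\min_u\|\boldsymbol s_{uq}\|_2+\epsilon}.$$

The limiting graph $\boldsymbol B\in\mathbb R_+^{n\times M}$, where $M=VA$, has $g_q(\boldsymbol s_{uq})$ in row $i$ and column block $(p,q)$. The empirical graph $\widehat{\boldsymbol B}$ is built in the same way from $\widehat a$. Throughout, $\delta\in(0,1)$.

**Theorem 1** (Joint concentration; Anonymous, 2027, Theorem 4). *Every edge satisfies*

$$\mathbb E\,\widehat a_{u,qc}=a_{u,qc},\qquad\operatorname{Var}(\widehat a_{u,qc})\le v_{qc}:=\frac1{4R}+\frac1{4m_{qc}}.\tag{1}$$

*With probability at least $1-\delta$, simultaneously for all $u,q,c$,*

$$|\widehat a_{u,qc}-a_{u,qc}|\le d_{qc}:=\frac{1+\sqrt{2\log(2A/\delta)}}{\sqrt{m_{qc}}}+\sqrt{\frac{\log(4nVA/\delta)}{2R}},\tag{2}$$

*and, on the same event,*

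$$\|\widehat{\boldsymbol B}-\boldsymbol B\|_2\le\|\widehat{\boldsymbol B}-\boldsymbol B\|_F\le C:=\Big[nV\sum_{q,c}\ell_q^2d_{qc}^2\Big]^{1/2}\le V\sqrt{nk}\,\max_q\ell_q\,\max_{q,c}d_{qc}.\tag{3}$$

### 3.2 Stage I: Signed cells

Say that a bounded real random variable $X$ has *proxy* $v$ if $\mathbb Ee^{\lambda X}\le e^{v\lambda^2/2}$ for all real $\lambda$. Expanding at $\lambda=0$ then gives $\mathbb EX=0$ and $\mathbb EX^2\le v$. The next proof is that of Hoeffding's inequality (Hoeffding, 1963), with the first inequality in Equation 4 inserted.

**Lemma 1** (Hoeffding's bound for a root mean square).

*(i) The centered mean of $m$ i.i.d. variables in an interval of length $h$ has proxy $h^2/(4m)$.*

*(ii) Let $X_1,\dots,X_N$ each have proxy $v>0$, with arbitrary dependence. Let $W=(\sum_iw_iX_i^2)^{1/2}$, with fixed weights $w_i\ge0$ summing to one. Then $W\le\sqrt{2v\log(2/\delta)}$ with probability at least $1-\delta$.*

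*Proof.* (i) For one summand $Z$, let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}$, so that $\Lambda(0)=\Lambda'(0)=0$. The second derivative is the variance of $Z$ under its law reweighted by $e^{\lambda Z}$. This is at most $h^2/4$, since $Z$ stays within $h/2$ of the interval's midpoint. Hence the centered mean has logarithmic moment generating function $m\Lambda(\lambda/m)\le h^2\lambda^2/(8m)$.

(ii) Rescale so that $v=1$, and let $t=\sqrt{2\log(2/\delta)}$. The function $x\mapsto\cosh(t\sqrt x)$ is a power series with nonnegative coefficients, so it is convex on $[0,\infty)$. Thus

$$\mathbb E\cosh(tW)\le\sum_iw_i\,\mathbb E\cosh(tX_i)\le e^{t^2/2}.\tag{4}$$

Markov's inequality gives $\Pr(W>t)\le e^{t^2/2}/\cosh(t^2)\le2e^{-t^2/2}=\delta$. □

**Proposition 1** (KME concentration). *Fix the bank and one target with $m$ samples. With probability at least $1-\delta$,*

$$\|\widehat\mu-\mu\|_2\le\sqrt{2\log(2/\delta)/m}.$$

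*Proof.* Let $\Delta_r\in\mathbb R^\psi$ be the centered sample mean of $\phi_{\Omega_r}(Y)$. Cross terms cancel when we average over sign vectors, so

$$\|\widehat\mu-\mu\|_2^2=\frac1R\sum_{r=1}^R\|\Delta_r\|_2^2=\frac1{R\,2^\psi}\sum_{r=1}^R\ \sum_{\sigma\in\{\pm1\}^\psi}\langle\sigma,\Delta_r\rangle^2.\tag{5}$$

At most one cell is active, so $\langle\sigma,\phi_{\Omega_r}(Y)\rangle\in[-1,1]$. Each $\langle\sigma,\Delta_r\rangle$ therefore has proxy $1/m$, and Lemma 1(ii) applies. □

### 3.3 Stage II: Edges and the fused graph

*Proof of Theorem 1.* Omit the edge indices and write $\widehat a-a=(\widehat a-\bar a)+(\bar a-a)$. Given the bank, the first term is a centered mean of $m_{qc}$ i.i.d. variables in $[0,1]$. The second depends only on the bank and is a centered mean of $R$ i.i.d. variables in $[0,1]$. By Lemma 1(i),

$$\mathbb Ee^{\lambda(\widehat a-a)}\le e^{\lambda^2/(8m_{qc})}\,\mathbb Ee^{\lambda(\bar a-a)}\le e^{v_{qc}\lambda^2/2}.\tag{6}$$

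So $\widehat a-a$ has proxy $v_{qc}$, which proves Equation 1.

Apply Proposition 1 to each target at level $\delta/(2A)$. Apply Lemma 1(ii), with $N=1$, to each $\bar a-a$ at level $\delta/(2nVA)$. With probability at least $1-\delta$, all edges then satisfy

$$|\widehat a-a|\le\|\widehat\mu_{qc}-\mu_{qc}\|_2+|\bar a-a|\le\sqrt{\frac{2\log(4A/\delta)}{m_{qc}}}+\sqrt{\frac{\log(4nVA/\delta)}{2R}}.$$

For $t=\sqrt{2\log(2A/\delta)}>1$, we have $2\log(4A/\delta)=t^2+2\log2\le(1+t)^2$. This proves Equation 2.

Finally, for any vectors $\boldsymbol s,\widehat{\boldsymbol s}$,

$$(\|\boldsymbol s\|_2+\epsilon)\big(g_q(\widehat{\boldsymbol s})-g_q(\boldsymbol s)\big)=\alpha_q(\widehat{\boldsymbol s}-\boldsymbol s)+(\|\boldsymbol s\|_2-\|\widehat{\boldsymbol s}\|_2)\,g_q(\widehat{\boldsymbol s}).$$

Each term on the right has norm at most $\alpha_q\|\widehat{\boldsymbol s}-\boldsymbol s\|_2$. Squaring and summing over blocks gives

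$$\|\widehat{\boldsymbol B}-\boldsymbol B\|_F^2\le\sum_{u,q,c}\ell_q^2\,(\widehat a_{u,qc}-a_{u,qc})^2.\tag{7}$$

Equation 3 follows from Equation 2 and $A\le Vk$. □

This completes the proof of the main theorem. The right side of Equation 7 is itself a weighted sum of squares, so the graph bound alone has a shorter proof.

**Theorem 2** (Graph concentration without a union bound). *With probability at least $1-\delta$,*

$$\|\widehat{\boldsymbol B}-\boldsymbol B\|_F\le C_0:=\Big[2nV\log(2/\delta)\sum_{q,c}\ell_q^2v_{qc}\Big]^{1/2}\le C.\tag{8}$$

*Proof.* If every $\ell_q$ is zero, both graphs vanish. Otherwise apply Lemma 1(ii) to the variables $(\widehat a_{u,qc}-a_{u,qc})/\sqrt{v_{qc}}$, which have proxy one by Equation 6. Take weights proportional to $\ell_q^2v_{qc}$ and use Equation 7. The last inequality holds term by term, since $2v_{qc}\log(2/\delta)\le d_{qc}^2$. □

Both $\log(2A/\delta)$ and $\log(4nVA/\delta)$ have thus been replaced by $\log(2/\delta)$.

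### 3.4 Stage III: Spectral stability

Let $\boldsymbol D_x$ and $\boldsymbol D_y$ be the diagonal matrices of row and column sums of $\boldsymbol B$, and assume their smallest diagonal entries $d_x,d_y$ are positive. Define

$$\boldsymbol P=\boldsymbol D_x^{-1/2}\boldsymbol B\boldsymbol D_y^{-1/2},\qquad\boldsymbol T=\boldsymbol P^\top\boldsymbol P,\qquad K=\max\{\sqrt M/d_x,\ \sqrt n/d_y\}.$$

Let $\boldsymbol U$ hold the top $k$ orthonormal eigenvectors of $\boldsymbol T$, and assume $\gamma=\lambda_k(\boldsymbol T)-\lambda_{k+1}(\boldsymbol T)>0$. Hats denote the same objects for $\widehat{\boldsymbol B}$.

**Proposition 2** (Graph-to-subspace stability). *If $\|\widehat{\boldsymbol B}-\boldsymbol B\|_2\le\eta$ and $K\eta\le1/2$, then*

$$\|\widehat{\boldsymbol T}-\boldsymbol T\|_2\le7K\eta,\qquad\|\sin\Theta(\widehat{\boldsymbol U},\boldsymbol U)\|_F\le\frac{2\sqrt k}{\gamma}\,7K\eta.$$

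The proof is in Appendix B. By Theorems 1 and 2, the first hypothesis holds with probability at least $1-\delta$ for $\eta=C$ and for $\eta=C_0$.

### 3.5 Recovering the companion guarantees

**KME concentration (DiFuMVC, Theorem 2).** The claim is that $\|\widehat\mu-\mu\|_2\le(1+t)/\sqrt m$ with probability at least $1-\delta$, where $t=\sqrt{2\log(1/\delta)}$. For $t\ge1$ it follows from Proposition 1, because $t^2+2\log2\le(1+t)^2$. For $t<1$, Equation 5 gives $\mathbb E\|\widehat\mu-\mu\|_2^2\le1/m$. Markov's inequality then bounds the failure probability by $(1+t)^{-2}\le e^{-t}\le e^{-t^2/2}=\delta$.

**Fixed references (DiFuMVC, Theorem 3).** Fix the bank, and define $\boldsymbol B$ and $\ell_q$ from $\bar a$ in place of $a$. The proof of Theorem 2 gives the first inequality in Equation 8 with $v_{qc}=1/(4m_{qc})$. This implies the original bound term by term, because

$$2v_{qc}\log(2/\delta)\le\big(1+\sqrt{2\log(A/\delta)}\big)^2/m_{qc}.$$

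**Spectral subspaces (DiFuMVC, Corollaries 3 and 4).** Let $\eta$ be the corresponding original graph bound. The degree conditions in these corollaries say exactly that $K\eta\le1/2$. Their conclusions are those of Proposition 2 with $7K$ replaced by

$$L_B=\frac{8\beta}{d_xd_y}+\frac{8\beta^2}{d_xd_y}\Big(\frac{\sqrt M}{d_x}+\frac{\sqrt n}{d_y}\Big),\qquad\beta=\|\boldsymbol B\|_2+\eta.$$

Since $\beta^2\ge(\mathbf 1^\top\boldsymbol B\mathbf 1)^2/(nM)\ge d_xd_y$, we have $L_B\ge8K$. Both corollaries follow.

## 4 CONCLUSION

The squared error of an isolation KME is an average of squared scalar errors. One convexity step inside the proof of Hoeffding's inequality therefore gives all the concentration that the DiFuMVC theorem needs. Averaging over edges in the same way gives a smaller graph bound, which carries through to the spectral subspace.

## AI USE STATEMENT

An AI system developed the arguments and wrote this paper. The proofs have not been formally verified.

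## A LIMITATIONS

Proposition 1 uses $\|\phi_\Omega\|_1\le1$. This holds by construction for the isolation features in the DiFuMVC theorems, whereas the bounded-difference argument also covers arbitrary features in a Hilbert unit ball. We do not claim that our constants are optimal. Like the original results, ours assume a component rule fixed independently of the evaluation bank and samples, and they do not address the final $k$-means labels.

## B PROOF OF STAGE-III STABILITY

*Proof of Proposition 2.* For unit vectors $\boldsymbol x,\boldsymbol y$, the arithmetic–geometric mean inequality gives

$$|\boldsymbol x^\top\boldsymbol P\boldsymbol y|\le\frac12\sum_{i,j}B_{ij}\Big(\frac{x_i^2}{(\boldsymbol D_x)_{ii}}+\frac{y_j^2}{(\boldsymbol D_y)_{jj}}\Big)=1.$$

Hence $\|\boldsymbol P\|_2\le1$. Put $\rho=K\eta\le1/2$. Row sums change by at most $\sqrt M\eta$ and column sums by at most $\sqrt n\eta$, so every degree has relative error at most $\rho$. The empirical degrees are therefore positive, and $\|\widehat{\boldsymbol P}\|_2\le1$ as well.

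The diagonal matrices $\boldsymbol F=(\widehat{\boldsymbol D}_x\boldsymbol D_x^{-1})^{1/2}$ and $\boldsymbol G=(\widehat{\boldsymbol D}_y\boldsymbol D_y^{-1})^{1/2}$ are within $\rho$ of the identity in operator norm, and

$$\widehat{\boldsymbol P}-\boldsymbol P=(\widehat{\boldsymbol P}-\boldsymbol F\widehat{\boldsymbol P}\boldsymbol G)+\boldsymbol D_x^{-1/2}(\widehat{\boldsymbol B}-\boldsymbol B)\boldsymbol D_y^{-1/2}.$$

The two terms have norms at most $2\rho+\rho^2$ and $\eta/\sqrt{d_xd_y}\le\rho$. Thus

$$\|\widehat{\boldsymbol T}-\boldsymbol T\|_2\le2\|\widehat{\boldsymbol P}-\boldsymbol P\|_2\le6\rho+2\rho^2\le7\rho.$$

For the subspace bound we follow Vu & Lei (2013). Let $\boldsymbol\Pi=\boldsymbol U\boldsymbol U^\top$, $\widehat{\boldsymbol\Pi}=\widehat{\boldsymbol U}\widehat{\boldsymbol U}^\top$, and $z=\|\sin\Theta(\widehat{\boldsymbol U},\boldsymbol U)\|_F$. Then $z^2=k-\langle\boldsymbol\Pi,\widehat{\boldsymbol\Pi}\rangle=\frac12\|\widehat{\boldsymbol\Pi}-\boldsymbol\Pi\|_F^2$. In an ordered orthonormal eigenbasis of $\boldsymbol T$, the diagonal entries $\pi_j\in[0,1]$ of $\widehat{\boldsymbol\Pi}$ satisfy $\sum_{j\le k}(1-\pi_j)=\sum_{j>k}\pi_j=z^2$. Consequently,

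$$\gamma z^2\le\langle\boldsymbol T,\boldsymbol\Pi-\widehat{\boldsymbol\Pi}\rangle\le\langle\widehat{\boldsymbol T}-\boldsymbol T,\widehat{\boldsymbol\Pi}-\boldsymbol\Pi\rangle\le2\sqrt k\,z\,\|\widehat{\boldsymbol T}-\boldsymbol T\|_2.$$

The middle inequality holds because $\widehat{\boldsymbol\Pi}$ maximizes $\langle\widehat{\boldsymbol T},\cdot\rangle$ over rank-$k$ orthogonal projectors. The last holds because $\widehat{\boldsymbol\Pi}-\boldsymbol\Pi$ has rank at most $2k$ and Frobenius norm $\sqrt2z$, hence nuclear norm at most $2\sqrt kz$. If $z>0$, divide by $\gamma z$; if $z=0$, the claim is immediate. □
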